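\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\title{\bf Anytime-Valid Inference for U-statistics\\ without Gaussian-Chaos Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cai, Hu and Li that plug-in SAGE boundaries for degenerate U-statistics have asymptotic time-uniform coverage. These boundaries come from a union bound over spectral coordinates, so the joint law of the coordinates never has to be approximated. We embed each coordinate in its own Brownian motion and control the embedding times by the scalar strong law of large numbers. One argument covers the mixture and iterated-logarithm boundaries, in the degenerate and nondegenerate regimes. It removes the extra moment conditions and the rate condition on the estimators, and it permits data-driven weights. Separately, we justify the constant in the iterated-logarithm boundary, for which the usual stitching argument gives only twice the nominal level.
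\end{abstract}

\section{Introduction}

A degree-two U-statistic behaves like a sample mean when its first Hoeffding projection is nonzero, and like a weighted sum of squared sample means when that projection vanishes \cite{Hoeffding,Serfling}. The second case contains the null hypotheses of many kernel tests. Monitoring such a test continuously requires a boundary that the statistic is unlikely ever to cross after a starting time $m$.

For means, the transfer of Brownian boundaries to general data as $m\to\infty$ goes back to Robbins and Siegmund \cite{RS}; recent treatments include \cite{BKL,GK,WS}. For degenerate U-statistics, Cai, Hu and Li \cite{CHL} introduced the Spectrally Allocated Gaussian-chaos Excursion (SAGE) boundaries, which divide the level $\alpha$ among the eigenfunctions of the kernel. Their main result, \cite[Theorem 6]{CHL}, is the asymptotic coverage of these boundaries when the spectrum is estimated. They approach it through an almost sure approximation by a quadratic form in infinitely many independent Brownian motions, in the tradition of \cite{DDP}. That is a substantial tool. Moreover, its error $o(\log\log n/n)$ is not by itself negligible at $n=m$, where the boundary has order $1/m$.

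Two later papers are closely related. Liu, Feng, Peng and Wang \cite{LFPW} prove that the logarithmically penalized supremum of the statistic converges in law to that of the Gaussian chaos, assuming a kernel moment of order $p>2$. This gives asymptotically exact calibration. It still approximates the whole chaos, and a logarithmic penalty does not cover the iterated-logarithm boundary. Li, Cai and Hu \cite{LCH} avoid the chaos by changing the statistic, and then prove a strong approximation for the resulting martingale. Finite-sample bounds of a different form appear in \cite{MR}.

Our starting point is that the union bound behind SAGE does not use independence. We may therefore represent each spectral partial sum \emph{exactly} as a Brownian motion observed at random times, and leave the dependence between these Brownian motions unspecified. What remains is to control a few weighted averages of the random times, which the ordinary strong law does. The use of Skorokhod's embedding with the strong law is due to Strassen \cite{S64}, embeddings with one clock per coordinate were studied by Kiefer \cite{Kiefer}, and the spectral allocation belongs to \cite{CHL}. Our contribution is to show that these ingredients suffice, with no invariance principle or central limit theorem.

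Section~\ref{sec:prelim} sets up the notation and the scalar boundaries. Section~\ref{sec:main} states the results, of which Theorem~\ref{thm:deg} is the main one. Section~\ref{sec:ex} gives examples and Section~\ref{sec:end} concludes. The proof of the main theorem occupies Appendices~\ref{app:transfer} and~\ref{app:deg}. Appendix~\ref{app:stitch} repairs a factor of two in a one-dimensional Gaussian inequality that \cite{CHL} takes by citation.

\section{Preliminaries}\label{sec:prelim}

\textbf{Hoeffding decomposition.} Let $X_1,X_2,\dots$ be i.i.d., and let $h$ be symmetric with $\E h^2(X_1,X_2)<\infty$. Put $\theta=\E h(X_1,X_2)$, $h_1(x)=\E h(x,X_2)-\theta$, $\sigma^2=\E h_1^2(X_1)$ and $h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y)$. Then
\[
U_n:=\binom n2^{-1}\sum_{i<j\le n}h(X_i,X_j)=\theta+\frac2n\sum_{i\le n}h_1(X_i)+R_n,
\]
where $R_n$ is the U-statistic with kernel $h_2$. In the degenerate case $\sigma^2=0$, the spectral theorem gives
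\begin{equation}\label{eq:spec}
h(x,y)-\theta=\sum_\ell\lambda_\ell\psi_\ell(x)\psi_\ell(y)\quad\text{in }L^2,
\end{equation}
with $\lambda_\ell\ne0$ and orthonormal $\psi_\ell$. Each $\psi_\ell$ has mean zero, because the integral operator annihilates constants. Write $I=\{\ell:\lambda_\ell>0\}$, $\Lambda=\sum_\ell\lambda_\ell$ and $\Lambda^+=\sum_{\ell\in I}\lambda_\ell$.

\medskip\noindent
\textbf{Gaussian boundaries.} Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $g(z)=2\{1-\Phi(z)+z\phi(z)\}$. Fix $\eta,s>1$ and set $L=\log\eta$ and $\kappa=(\eta^{1/4}+\eta^{-1/4})^2/2$. Throughout, $(a,b)$ is either of the following pairs, defined for $x\in(0,1)$ and $t\ge1$:
\begin{align*}
\text{GM:}\quad&a(x)=\{g^{-1}(x)\}^2,& b(t)&=\log t;\\
\text{LIL:}\quad&a(x)=\kappa\log\{\zeta(s)/x\},& b(t)&=\kappa s\log\frac{\max(L+\log t,1)}{L}.
\end{align*}
Set $a(0)=\infty$ and $\log_+=\max(\log,0)$. In both cases $b\ge0$, and for some constant $K>0$,
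\begin{equation}\label{eq:ab}
b(t')\le b(t)+K\log_+(t'/t),\qquad \log(1/x)\le a(x)\le K\{1+\log(1/x)\}.
\end{equation}
For GM, the bounds on $a$ hold because $g(z)=\PP(\chi_3^2>z^2)$ lies between $e^{-z^2/2}$ and $2^{3/2}e^{-z^2/4}$.

\begin{lemma}\label{lem:bm}
For a standard Brownian motion $W$ and every $\alpha\in(0,1)$,
\[
\PP\big[\exists t\ge1:\ W(t)^2\ge t\{b(t)+a(\alpha)\}\big]\le\alpha .
\]
\end{lemma}

For GM this is the classical formula of Robbins and Siegmund \cite{RS}, and equality holds. For LIL, the stitching inequality of \cite{HRMS} is one-sided and gives $2\alpha$. Accordingly, \cite{LCH} replaces $\zeta(s)$ by $2\zeta(s)$. Appendix~\ref{app:stitch} proves the lemma with the smaller constant printed in \cite{CHL}. It is needed for no other purpose.

\section{Main results}\label{sec:main}

Fix $\alpha\in(0,1)$. A \emph{weight vector} is a nonnegative sequence $\beta$ with $\sum_\ell\beta_\ell\le1$. Define
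\[
A_\beta=\sum_{\ell\in I}\lambda_\ell\,a(\alpha\beta_\ell),\qquad
\Lambda_\beta^+=\sum_{\ell\in I}\lambda_\ell\log(1/\beta_\ell).
\]
When $\Lambda^+<\infty$, \eqref{eq:ab} shows that $A_\beta$ is finite exactly when $\Lambda^+_\beta$ is. Both regimes follow from the next statement, in which the $\psi_\ell$ need not be orthogonal or come from a kernel.

\begin{theorem}\label{thm:transfer}
Let $I$ be nonempty and countable. For $\ell\in I$, let $\lambda_\ell>0$ and let $\psi_\ell(X_1)$ have mean zero and variance one. Suppose that $\Lambda^+$ and $A_\beta$ are finite, and put
\[
S_{\ell,n}=\sum_{i\le n}\psi_\ell(X_i),\qquad Q_n=\frac1n\sum_{\ell\in I}\lambda_\ell S_{\ell,n}^2 .
\]
For every $\alpha'>\alpha$ there is $\delta>0$ such that
\[
\liminf_{m\to\infty}\PP\big\{\forall n\ge m:\ Q_n\le(\Lambda^+-\delta)\,b(n/m)+A_\beta-\delta\big\}\ge1-\alpha'.
\]
\end{theorem}

The margin $\delta$ absorbs every error that tends to zero almost surely. This is why no rates appear below.

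\medskip\noindent
\textbf{Non-degenerate case.} The two Gaussian boundaries and the variance estimator of \cite{CHL} are
\[
\gamma_{\alpha,m}(n)=\sqrt{\frac{b(n/m)+a(\alpha)}{n}},\qquad
\widehat\sigma_n^2=\frac1n\sum_{i\le n}\Big\{\frac1{n-1}\sum_{j\le n,\,j\ne i}h(X_i,X_j)\Big\}^2-U_n^2 .
\]
For these boundaries we recover \cite[Theorem 3]{CHL}, with two moments in place of four.

\begin{theorem}\label{thm:nondeg}
If $\sigma^2>0$, then
\[
\liminf_{m\to\infty}\PP\{\forall n\ge m:\ |U_n-\theta|\le2\widehat\sigma_n\gamma_{\alpha,m}(n)\}\ge1-\alpha .
\]
For fixed $m\ge2$, these intervals also form an asymptotic confidence sequence in the sense of \cite{WS}: the ratio of their half-widths to those of an exact $(1-\alpha)$ confidence sequence tends to one almost surely.
\end{theorem}

\noindent
\textbf{Degenerate case.} Given estimators $\widehat\Lambda_n,\widehat\Lambda_n^+,\widehat A_n$, the plug-in SAGE boundary is
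\[
\widehat\Upsilon_{\alpha,m}(n)=n^{-1}\big\{\widehat\Lambda_n^+\,b(n/m)+\widehat A_n-\widehat\Lambda_n\big\}.
\]
In the notation of \cite{CHL}, the choice $\widehat A_n=\kappa[\widehat\Lambda^+\log\{\zeta(s)/\alpha\}+\widehat\Lambda^+_\beta]$ gives their LIL boundary (11), and $\widehat A_n=\widehat\Lambda^+_{\beta,g}$ gives their GM boundary (12). Their assumption of consistency at a polynomial rate implies the following one.

\begin{assumption}\label{ass}
Almost surely, $\limsup_n\widehat\Lambda_n\le\Lambda$, $\liminf_n\widehat\Lambda^+_n\ge\Lambda^+$ and $\liminf_n\widehat A_n\ge A_\beta$.
\end{assumption}

\begin{theorem}\label{thm:deg}
Suppose that $\sigma^2=0$, $\sum_\ell|\lambda_\ell|<\infty$, $\Lambda^+>0$ and $\Lambda_\beta^+<\infty$. Under Assumption~\ref{ass}, for either boundary and every $\alpha\in(0,1)$,
\[
\liminf_{m\to\infty}\PP\big\{\forall n\ge m:\ U_n\le\theta+\widehat\Upsilon_{\alpha,m}(n)\big\}\ge1-\alpha .
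\]
\end{theorem}

This is \cite[Theorem 6]{CHL} without its logarithmic moment condition, its condition on $h(X,X)$, or its rate condition.

\begin{remark}
The condition $\Lambda^+>0$ is not written in \cite{CHL}, but the statement is false without it. Take uniform random signs $X_i$ and $h(x,y)=-xy$, and use the true spectral quantities as estimators. Then $\theta=0$ and both boundaries equal $1/n$. At each of the infinitely many zeros of $\sum_{i\le n}X_i$ we have $U_n=1/(n-1)$, so the coverage probability is zero.
\end{remark}

The notation of \cite{CHL} allows the weights to vary with $n$. The simulations there use random weights, whose validity is left open in \cite[Appendix A.1]{CHL}. Both cases reduce to fixed weights.

\begin{corollary}\label{cor}
Let $\beta^{(n)}$ be arbitrary, possibly random, weight vectors. Theorem~\ref{thm:deg} remains true if the condition on $\widehat A_n$ in Assumption~\ref{ass} is replaced by either of the following:
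\begin{enumerate}
\item[(i)] $\widehat A_n-A_{\beta^{(n)}}\to0$ almost surely;
\item[(ii)] $\widehat A_n=\sum_\ell\widehat\lambda_{\ell,n}\,a(\alpha\beta^{(n)}_\ell)$, with $0\cdot\infty=0$, where $\widehat\lambda_{\ell,n}\ge0$ and $\widehat\lambda_{\ell,n}\to\lambda_\ell$ almost surely for each $\ell\in I$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:ex}

\paragraph{Sample variance and Gini mean difference.} For $h(x,y)=(x-y)^2/2$, Theorem~\ref{thm:nondeg} needs four moments of $X_1$ instead of eight. For $h(x,y)=|x-y|$ it needs two instead of four.

\paragraph{Squared mean.} Let $h(x,y)=x^\top y$ on $\mathbb R^d$, with $\E X_1=0$ and $0<\E\|X_1\|^2<\infty$. The $\lambda_\ell$ are the nonzero eigenvalues of the covariance matrix, and their sample versions are strongly consistent. Theorem~\ref{thm:deg} and Corollary~\ref{cor} therefore apply. The diagonal condition in \cite{CHL} would require more than four moments.

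\section{Concluding remarks}\label{sec:end}

Coverage of SAGE depends only on the marginal behavior of each spectral coordinate and on averages of the embedding times. We neither use nor reprove the almost sure approximations of \cite{CHL}. The argument gives no rate in $m$, and it inherits the conservativeness of the union bound. Exact calibration, as in \cite{LFPW}, does depend on the joint law.

\appendix
\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\textbf{Step 1: embed each coordinate.} Skorokhod's theorem \cite[Section 5.3]{MP} states that every real law with mean zero and variance one is the law of $W(\tau)$, for a Brownian stopping time $\tau$ with $\E\tau=1$. Choose such a time $\tau_\ell$ for $\psi_\ell(X_1)$. Given the data, draw independently for each $(\ell,i)$ a duration $\tau_{\ell,i}$ and a path from the conditional law of $(\tau_\ell,W(\cdot\wedge\tau_\ell))$ given $W(\tau_\ell)=\psi_\ell(X_i)$.

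For fixed $\ell$, these are i.i.d.\ copies of the stopped Brownian path. By the strong Markov property, their concatenation is a standard Brownian motion $W_\ell$, and
\[
S_{\ell,n}=W_\ell(T_{\ell,n}),\qquad T_{\ell,n}=\sum_{i\le n}\tau_{\ell,i}.
\]
Put $r_{\ell,n}=T_{\ell,n}/n$. The vectors $(\tau_{\ell,i})_{\ell\in I}$ are i.i.d.\ in $i$. So for any fixed summable $w_\ell\ge0$, the strong law for the real variables $\sum_\ell w_\ell\tau_{\ell,i}$ gives
\begin{equation}\label{eq:slln}
\sum_\ell w_\ell r_{\ell,n}\longrightarrow\sum_\ell w_\ell\quad\text{a.s.}
\end{equation}

\noindent
\textbf{Step 2: apply the union bound with a margin.} Write $\alpha_\ell=\alpha\beta_\ell$ and $a_\ell=a(\alpha_\ell)\in(0,\infty)$, and label the indices so that $1\in I$. By the Brownian law of the iterated logarithm, the ratio $W(t)^2/[t\{b(t)+a_1\}]$ has upper limit $0$ for GM and $2/(\kappa s)<1$ for LIL. By continuity and Lemma~\ref{lem:bm}, its supremum over $t\ge1$ is strictly below one with probability at least $1-\alpha_1$. Hence there is $\rho_1\in(0,1)$ that this supremum exceeds with probability at most $\alpha_1+\alpha'-\alpha$. Set $\rho_\ell=1$ for $\ell\ne1$, and
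\[
\delta=\tfrac13(1-\rho_1)\lambda_1\min(1,a_1),\qquad
\varepsilon=\delta/(K\Lambda^+),\qquad m'=e^{-\varepsilon}m .
\]
By scaling and a union bound, with probability at least $1-\alpha'$,
\begin{equation}\label{eq:good}
W_\ell(t)^2\le\rho_\ell\,t\{b(t/m')+a_\ell\}\qquad\text{for all }\ell\in I,\ t\ge m'.
\end{equation}
Suppose that \eqref{eq:good} holds, and let $n\ge m$. If $T_{\ell,n}\ge m'$, then \eqref{eq:ab} gives
\[
S_{\ell,n}^2/n\le\rho_\ell r_{\ell,n}\{b(n/m)+a_\ell+K\varepsilon+K\log_+r_{\ell,n}\}.
\]
Otherwise $T_{\ell,m}<m'$ and $S_{\ell,n}^2/n\le\max_{t\le m}W_\ell(t)^2/m$. Summing over $\ell$,
\begin{equation}\label{eq:sum}
Q_n\le b(n/m)\sum_\ell\rho_\ell\lambda_\ell r_{\ell,n}
+\sum_\ell\rho_\ell\lambda_\ell(a_\ell+K\varepsilon)r_{\ell,n}+KH_n+Z_m,
\end{equation}
where
\[
H_n=\sum_\ell\lambda_\ell r_{\ell,n}\log_+r_{\ell,n},\qquad
Z_m=\sum_\ell\lambda_\ell\1\{r_{\ell,m}<e^{-\varepsilon}\}\max_{t\le m}\frac{W_\ell(t)^2}{m}.
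\]

\noindent
\textbf{Step 3: apply the strong law.} By \eqref{eq:slln}, the two sums displayed in \eqref{eq:sum} converge almost surely. Their limits are at most $\Lambda^+-3\delta$ and $A_\beta-2\delta$, respectively.

Also $\sum_\ell\alpha_\ell r_{\ell,n}\to\sum_\ell\alpha_\ell<1$. Thus for large $n$ we have $\log_+r_{\ell,n}\le\log(1/\alpha_\ell)\le a_\ell$ for all $\ell$ at once. For a finite set $F\subset I$, use $r_{\ell,n}\to1$ on $F$ and \eqref{eq:slln} outside $F$ to get $\limsup_nH_n\le\sum_{\ell\notin F}\lambda_\ell a_\ell$. Letting $F$ increase to $I$ gives $H_n\to0$ almost surely.

Finally, Cauchy--Schwarz, scaling and dominated convergence give
\[
\E Z_m\le\Big\{\E\max_{t\le1}W(t)^4\Big\}^{1/2}\sum_\ell\lambda_\ell\,\PP(r_{\ell,m}<e^{-\varepsilon})^{1/2}\longrightarrow0 .
\]
So, with probability tending to one, the right side of \eqref{eq:sum} is at most $(\Lambda^+-\delta)b(n/m)+A_\beta-\delta$ for all $n\ge m$. \qed

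\subsection{Proof of Theorem~\ref{thm:deg}}\label{app:deg}

Since $\sum|\lambda_\ell|<\infty$, the series \eqref{eq:spec} converges absolutely to $h(X_i,X_j)-\theta$ at every pair $i\ne j$, almost surely. The variable $\sum_\ell|\lambda_\ell|\psi_\ell(X_1)^2$ is integrable for the same reason. Expanding the squares $S_{\ell,n}^2$ and discarding those with $\lambda_\ell<0$ gives
\[
(n-1)(U_n-\theta)\le Q_n-D_n,\qquad
D_n:=\frac1n\sum_{i\le n}\sum_\ell\lambda_\ell\psi_\ell(X_i)^2\longrightarrow\Lambda\quad\text{a.s.}
\]
Fix $\alpha'>\alpha$ and take $\delta$ from Theorem~\ref{thm:transfer}. By Assumption~\ref{ass}, there is an almost surely finite $N$, not depending on $m$, such that for $n\ge N$,
\[
\frac{n-1}{n}\widehat\Lambda_n^+\ge\Lambda^+-\delta,\qquad
\frac{n-1}{n}(\widehat A_n-\widehat\Lambda_n)\ge A_\beta-\delta-D_n .
\]
If $N\le m$ and the event in Theorem~\ref{thm:transfer} occurs, then $Q_n-D_n\le(n-1)\widehat\Upsilon_{\alpha,m}(n)$ for every $n\ge m$, because $b\ge0$. Let $m\to\infty$, and then let $\alpha'\downarrow\alpha$. \qed

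\subsection{Proof of Corollary~\ref{cor}}

Every sequence of weight vectors has a subsequence converging coordinatewise to a weight vector, and $a:[0,\alpha]\to(0,\infty]$ is continuous. By Fatou's lemma, $A_\beta$ therefore attains its finite minimum at some deterministic $\beta^*$. In case (i), $\liminf\widehat A_n\ge A_{\beta^*}$ is immediate. In case (ii), fix an outcome at which $\widehat\lambda_{\ell,n}\to\lambda_\ell$ for all $\ell\in I$. Choose a subsequence that realizes $\liminf\widehat A_n$ and along which $\beta^{(n)}$ converges to some $\beta'$. Fatou's lemma gives $\liminf\widehat A_n\ge A_{\beta'}\ge A_{\beta^*}$. In both cases, apply Theorem~\ref{thm:deg} with $\beta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:nondeg}}

The variables $d_j=\sum_{i<j}h_2(X_i,X_j)$ are martingale differences with variance $(j-1)\E h_2^2$. Hence $\sum j^{-3/2}d_j$ converges almost surely, and Kronecker's lemma gives $\sqrt nR_n\to0$. Next,
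\[
\widehat\sigma_n^2=\frac{n-2}{n-1}V_n+\frac{V_n'}{n-1}-U_n^2,
\]
where $V_n$ and $V_n'$ average $h(X_i,X_j)h(X_i,X_k)$ and $h(X_i,X_j)^2$ over distinct indices. A U-statistic with an integrable kernel converges almost surely to its mean \cite[Section 5.4]{Serfling}. Since $\E V_n=\sigma^2+\theta^2$, we get $\widehat\sigma_n\to\sigma$.

Apply Theorem~\ref{thm:transfer} to the single function $\psi_1=h_1/\sigma$, with $\lambda_1=\beta_1=1$. On its event, $|U_n-\theta|\le2\rho\sigma\gamma_{\alpha,m}(n)+|R_n|$ for all $n\ge m$, with a constant $\rho<1$. As $\gamma_{\alpha,m}(n)\ge\sqrt{a(\alpha)/n}$, the two limits above give the coverage claim on letting $m\to\infty$ and then $\alpha'\downarrow\alpha$.

For fixed $m$, write $T_n=T_{1,n}$. Consider the half-width $|R_n|+2\sigma n^{-1}[T_n\{b(T_n/m)+a(\alpha)\}]^{1/2}$ when $T_n\ge m$, and $|U_n-\theta|+1$ otherwise. By Lemma~\ref{lem:bm}, it defines an exact $(1-\alpha)$ confidence sequence. Its ratio to $2\widehat\sigma_n\gamma_{\alpha,m}(n)$ tends to one, by $T_n/n\to1$ and \eqref{eq:ab}. \qed

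\section{The two-sided stitched constant}\label{app:stitch}

We prove Lemma~\ref{lem:bm} for LIL. The following bound is a variant of the classical tangent approximation \cite{Lerche}. We derive it by the argument behind the first-passage integral equations \cite{Peskir}. Write $\phi_t$ for the $N(0,t)$ density.

\begin{lemma}\label{lem:tangent}
Let $t_0>0$, and let $f$ be positive, increasing, concave and $C^1$ on $[t_0,\infty)$. Suppose that $f(t)/\sqrt t\to\infty$ and that almost surely $W(t)<f(t)$ for all large $t$. Then
\[
\PP\{\exists t\ge t_0:W(t)\ge f(t)\}\le\int_{t_0}^\infty f'(t)\phi_t(f(t))\,dt .
\]
\end{lemma}

\begin{proof}
Up to a null set, the event is $\{\tau<\infty\}$, where $\tau=\inf\{t\ge t_0:W(t)=f(t)\}$. The strong Markov property gives
$\phi_t(x)\ge\E[\phi_{t-\tau}(x-f(\tau));\tau<t]$
for almost every $x$, and then for every $x$ by Fatou's lemma. Put $x=f(t)$, multiply by $f'(t)$ and integrate. With $z(t)=\{f(t)-f(\tau)\}/\sqrt{t-\tau}$, we obtain
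\[
\int_{t_0}^\infty f'(t)\phi_t(f(t))\,dt\ge
\E\Big[\int_\tau^\infty\frac{f'(t)}{\sqrt{t-\tau}}\phi(z(t))\,dt;\ \tau<\infty\Big].
\]
Concavity gives $f'(t)/\sqrt{t-\tau}\ge2z'(t)$. Since $z(\tau+)=0$ and $z(\infty)=\infty$, the inner integral is at least one.
\end{proof}

\subsection{Levels $\alpha\le\zeta(s)/2$}

This range contains every $\alpha\le1/2$. It contains every $\alpha\in(0,1)$ for the value $s=1.4$ used in \cite{CHL}. The estimate \eqref{eq:pj} below holds for all parameters.

For $j=1,2$, set
\[
v_j=\log\frac{\zeta(s)j^s}{\alpha},\qquad
c(u)=\sqrt{\kappa\{v_1+s\log(1+u/L)\}},\qquad f(t)=\sqrt t\,c(\log t),
\]
and let $P_j=\PP\{\exists t\ge\eta^{j-1}:|W(t)|\ge f(t)\}$. Since $f(t)^2\le t\{b(t)+a(\alpha)\}$, it suffices to show that $P_1\le\alpha$.

The function $f$ is concave, being the geometric mean of two positive concave functions. As $\kappa s>2$, the other hypotheses of Lemma~\ref{lem:tangent} hold too. Apply it to $W$ and $-W$, and substitute $u=\log t$. Using $\kappa\ge2$,
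\[
P_j\le\int_{(j-1)L}^\infty(2c'+c)\phi(c)\,du\le e^{-v_j}G(v_j)+J_j,\qquad
J_j=\int_{(j-1)L}^\infty c\phi(c)\,du,
\]
where
\begin{equation}\label{eq:G}
G(v)=2e^v\{1-\Phi(\sqrt{2v})\}=\frac2{\sqrt\pi}\int_0^\infty e^{-w^2-2w\sqrt v}\,dw .
\end{equation}
The function $G$ is decreasing, and $G(v)\le(\pi v)^{-1/2}$.

To bound $J_j$, put $x=L/4$, $q=\sinh x$, $p=1-1/s$, $\nu=q^2+p$ and $\omega=q^2/\nu$. Then $\kappa=2(1+q^2)$. Substitute $c^2=\kappa(v_j+r)$, apply Jensen's inequality, and use $\sqrt z\,e^{-q^2z}\le1/(q\sqrt{2e})$ at $z=v_j+1/\nu$:
\begin{align*}
\frac{e^{v_j}J_j}{j}
&=\frac{L\sqrt\kappa\,\phi(0)}{s}e^{-q^2v_j}\int_0^\infty\sqrt{v_j+r}\,e^{-\nu r}dr
\le\frac{L\sqrt\kappa\,\phi(0)}{s\nu}e^{-q^2v_j}\sqrt{v_j+1/\nu}\\
&\le4\phi(1)\frac{x\coth x}{s\nu}e^\omega
\le\frac{4\phi(1)}{s-1}\,e^\omega(1-\omega+p\omega/3).
\end{align*}
The last step uses $x\coth x\le1+x^2/3\le1+q^2/3$.

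The maximum of $e^\omega(1-\omega+p\omega/3)$ over $\omega\in[0,1]$ is convex in $p$. It equals $1$ at $p=0$ and $2\sqrt e/3<1.1$ at $p=1$, so it is at most $1+p/10$. Since $4\phi(1)<0.97$,
\[
\frac{e^{v_j}J_j}{j}\le\frac{0.97}{s-1}+\frac{0.097}{s}\le\frac1{s-1}+0.02 .
\]
The second inequality is $20s^2-87s+97\ge0$, which holds because the discriminant is negative. We have shown that
\begin{equation}\label{eq:pj}
P_j\le e^{-v_j}\Big\{G(v_j)+0.02j+\frac j{s-1}\Big\}.
\end{equation}
On the other hand, the trapezoid inequality for the convex function $t^{-s}$ gives
\begin{equation}\label{eq:trap}
\sum_{n\ge j}n^{-s}\ge j^{-s}\Big(\frac12+\frac j{s-1}\Big).
\end{equation}
If $\alpha\le\zeta(s)/2$, then $G(v_1)\le G(\log2)<0.48$. Hence $P_1\le e^{-v_1}\zeta(s)=\alpha$.

\subsection{The remaining levels}

Only confidence levels below $50\%$ remain. By \eqref{eq:pj}, we are done whenever $G(v_1)\le\xi(s)-0.02$, where $\xi(s)=\zeta(s)-1/(s-1)$.

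The function $\xi$ is increasing. Indeed, $1-\xi(s)$ is the mean of the density $\pi_s(z)=s\sum_{n\ge1}(n+z)^{-s-1}$ on $[0,1]$. The ratio
\[
-\frac{\pi_s'(z)}{\pi_s(z)}=(s+1)\frac{\sum_n(n+z)^{-s-2}}{\sum_n(n+z)^{-s-1}}
\]
increases with $s$, because sums of exponentials are log-convex. Thus $\pi_{s'}/\pi_s$ is decreasing for $s'>s$, and the mean decreases with $s$.

Now use $v_1>\log\zeta(s)$, Euler's constant $\xi(1+)=0.5772\ldots$, and the values $\zeta(2)=1.644934\ldots$, $\zeta(5/2)=1.341487\ldots$ and $\zeta(3)=1.202056\ldots$\,:
\begin{center}
\begin{tabular}{lll}
\toprule
Range & Upper bound for $G(v_1)$ & Lower bound for $\xi(s)-0.02$\\
\midrule
$1<s\le2$ & $G(\log\zeta(2))<0.524$ & $0.557$\\
$2\le s\le5/2$ & $G(\log\zeta(5/2))<0.595$ & $0.624$\\
$s\ge5/2,\ v_1\ge\log\zeta(3)$ & $G(\log\zeta(3))<0.6541$ & $0.6548$\\
\bottomrule
\end{tabular}
\end{center}

This leaves $v_1<\log\zeta(3)$. Then $s>3$, and $y=\sqrt{v_1}$ satisfies $2^{-s/2}<y<0.43$, where the lower bound follows from $\zeta(s)\ge(1-2^{-s})^{-1}$. Also $v_2>2$, so $G(v_2)<0.4$. By \eqref{eq:pj} and \eqref{eq:trap}, $P_2\le e^{-v_1}\{\zeta(s)-1\}$. It is therefore enough to prove that
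\begin{equation}\label{eq:first}
\PP\{\exists t\in[1,\eta]:|W(t)|\ge f(t)\}\le e^{-y^2}.
\end{equation}

We use a time shift of the mixture martingale of \cite{RS}. Put $\mu=4/(3y)$ and $D(t)=t+\mu(t-1)$. By It\^o's formula,
\[
M_t=D(t)^{-1/2}\exp\Big[(1+\mu)\Big\{\frac{W(t)^2}{2D(t)}-y^2\Big\}\Big],\qquad t\ge1,
\]
is a positive local martingale given $W(1)$. We have $M_t\ge1$ exactly when
\[
W(t)^2\ge k(t):=D(t)\Big\{2y^2+\frac{\log D(t)}{1+\mu}\Big\}.
\]

We claim that $k\le f^2$ on $[1,\eta]$. This holds at $t=1$, so we compare derivatives. Write $u=\log t$ and $z=u/L\in[0,1]$. We use $\kappa=1+\cosh(L/2)\ge L$, $\cosh(L/2)\ge3L/4$, $1/(1+z)\ge1-\log(1+z)$ and $\log(1+z)\ge z\log2$. These give
\begin{align*}
(f^2)'(t)&=\kappa y^2+s\Big\{\kappa\log(1+z)+\frac{\kappa}{L(1+z)}\Big\}\\
&\ge2y^2+s\{1+\cosh(L/2)\log(1+z)\}\ \ge\ 2y^2+s+3u/2 .
\end{align*}
Since $t-1\le\frac25t^{3/2}$, we have $D(t)\le t^{3/2}(1+2\mu/5)$. Therefore
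\[
k'(t)=2y^2(1+\mu)+1+\log D(t)\le2y^2+\frac{3u}2+\Big\{1+\frac{8y}3+\log\Big(1+\frac8{15y}\Big)\Big\}.
\]
The expression in braces is convex in $y$ and is below $3$ at $y=1/4$ and $y=0.43$. So it is below $s$ between these points. For $y<1/4$ it is at most $5/3+\log(1/y)\le2\log_2(1/y)<s$. This proves the claim.

By Ville's maximal inequality, applied conditionally on $W(1)$, the probability in \eqref{eq:first} is at most $\E\min(1,M_1)$. With $C=2/\sqrt\pi$,
\begin{align*}
e^{y^2}\E\min(1,M_1)
&=G(y^2)+Cy\int_0^1e^{-4y(1-z^2)/3}dz\\
&\le\Big(1-Cy+y^2-\frac{2Cy^3}3+\frac{y^4}2\Big)+Cy\Big(1-\frac{8y}9+\frac{64y^2}{135}\Big)\\
&=1-\Big(\frac{8C}9-1\Big)y^2-\Big(\frac{26C}{135}-\frac y2\Big)y^3\ \le\ 1 .
\end{align*}
In the second line we bounded $e^{-2wy}$ in \eqref{eq:G} by its Taylor polynomial of degree four, and the other exponential by that of degree two. The last inequality uses $C>9/8$ and $y<0.43$. This proves \eqref{eq:first} and completes the proof of Lemma~\ref{lem:bm}. \qed

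\end{document}
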